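# Sharp thresholds in the number of right-hand sides for the global GMRES method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst relative residual of global GMRES after $k$ steps with $s$ right-hand sides is bounded by the ideal GMRES value. We determine when this bound is sharp. Put $d=(s+1)(s+2)/2$. For real nonsingular matrices, the bound is always attained if $k\le d-2$. If $k=d-1$ it can be missed, but only by an absolute factor. For every $k\ge d$ and every tolerance, there is a matrix for which all systems with $s$ right-hand sides reach the tolerance in $k$ steps, while a system with $s+1$ right-hand sides stagnates completely. For complex matrices the bound is always attained if and only if $2k<s(s+2)$. It is sharp within $\sqrt2$ for $k\le d-2$, and within no fixed factor for $k\ge d$. For diagonalizable matrices with eigenvector condition number at most $\kappa$, the largest overestimate is of order $1+\kappa/\sqrt s$ when $s\ge4$ and $k\ge7200s^2$. The number of right-hand sides that makes the bound sharp within a factor 2 for all such matrices is of exact order $\min(\sqrt k,\kappa^2)$.

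*MSC:* 65F10; 15A60; 49K35

*Keywords:* Global GMRES; Ideal GMRES; Worst-case convergence; Diagonalizable matrices; Multiple linear systems

## 1. Introduction

Let $A$ be a nonsingular $n\times n$ matrix and let

$$AX=B \tag{1}$$

be a linear system with $s$ right-hand sides. The global GMRES method of Jbilou, Messaoudi and Sadok [14] extends GMRES [18] to (1) by applying one scalar polynomial to all the columns of the initial residual $R_0=B-AX_0$. In exact arithmetic its $k$th residual satisfies

$$\|R_k\|_F=\min_{\deg p\le k,\ p(0)=1}\|p(A)R_0\|_F .$$

Denote by $\psi_{k,s}(A)$ the largest possible value of $\|R_k\|_F/\|R_0\|_F$. Denote by $\varphi_k(A)$ the minimum of $\|p(A)\|_2$ over the same polynomials, which is the ideal GMRES value of Greenbaum and Trefethen [12]. Then

$$\psi_{k,1}(A)\le\psi_{k,2}(A)\le\cdots\le\varphi_k(A). \tag{2}$$

The convergence of the method was studied by Bouyouli et al. [5] and by Bellalij, Jbilou and Sadok [3]. For $A=TDT^{-1}$ with $D=\mathrm{diag}(\lambda_i)$, it is proved in [3] that $\psi_{k,s}(A)\le\kappa_2(T)\min_p\max_i|p(\lambda_i)|$. This estimate does not involve $s$, and it holds for $\varphi_k(A)$ as well. It leaves open how much an additional right-hand side can slow the method down, and how much is lost by any analysis that passes through $\varphi_k(A)$.

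For $s=1$ the second question is classical. One has $\psi_{k,1}(A)=\varphi_k(A)$ if $A$ is normal or $k=1$ [10,15]. Faber et al. [6] showed that equality can fail, and Toh [20] showed that $\varphi_3/\psi_{3,1}$ is unbounded. Further examples with $k\ge3$ appear in [7].

For general $s$, Singer's characterization of best approximations, in the form of [8, Corollary 7], gives $\psi_{k,s}=\varphi_k$ when $s\ge k+1$ in the real case and $s\ge2k+1$ in the complex case. The preprint [8] also asserts that max-min and min-max values always agree once the problem is doubled. For $\mathrm{diag}(A,A)$ this would mean $\psi_{k,2}(A)=\varphi_k(A)$. We show that this identity fails from $k=5$ on for real matrices and from $k=4$ on for complex ones. A related qualitative result is the theorem of Li and Pan [16] that a $k$-dimensional space of operators is $\lfloor\sqrt{2k}\rfloor$-reflexive.

Here we locate exactly the steps at which equality, and then comparability, are lost. Set

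$$d_s=\frac{(s+1)(s+2)}2 .$$

For real matrices, the best constant in $\varphi_k(A)\le C\,\psi_{k,s}(A)$ is as follows (Theorems 2, 3, 4 and 6).

| Step | Best constant $C$ |
|---|---|
| $k\le d_s-2$ | $1$ |
| $k=d_s-1$ | greater than $1$, bounded independently of $s$, and at most $3$ if $s\ge3$ |
| $k\ge d_s$ | $\infty$ |

In the last range, the first $s+1$ terms of (2) can be any strictly increasing sequence in $(0,1)$.

For complex matrices equality is lost earlier, as soon as $2k\ge s(s+2)$. Nevertheless $C\le\sqrt2$ for all $k\le d_s-2$ (Theorem 5). The proof uses a fact of independent interest: every complex space of $r\times r$ matrices of dimension greater than $r(r-1)/2$ contains a nonzero normal matrix (Theorem 1).

We then turn to the diagonalizable matrices of [3]. For $s\ge4$ and all $k$ and $n$, we prove

$$\varphi_k(A)\le\Big(1+\sqrt{5/s}\;\kappa_2(T)\Big)\psi_{k,s}(A),$$

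and we show that the order of this factor is optimal when $k\ge7200s^2$ (Theorems 7 and 8).

Section 2 contains the definitions and the theorem on normal matrices. Section 3 determines when the ideal bound is always attained. Section 4 treats the size of the gap, first for general and then for diagonalizable matrices.

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and matrices, residuals and polynomials are taken over $\mathbb F$. A statement that does not specify the field holds for each of them. We write $\langle W,R\rangle_F=\mathrm{trace}(W^HR)$ and $\kappa_2(T)=\|T\|_2\|T^{-1}\|_2$. Eigenvector matrices may be complex even when $A$ is real. The space of polynomials of degree at most $k$ is $\mathscr P_k$, and $\mathscr P_k^1=\{p\in\mathscr P_k:p(0)=1\}$.

## 2. Definitions and properties

### 2.1. Worst-case and ideal residuals

**Definition 1.** For a nonsingular $A\in\mathbb F^{n\times n}$ and integers $k,s\ge1$, let

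$$\psi_{k,s}(A)=\max_{R\in\mathbb F^{n\times s},\ \|R\|_F=1}\ \min_{p\in\mathscr P_k^1}\|p(A)R\|_F,\qquad \varphi_k(A)=\min_{p\in\mathscr P_k^1}\|p(A)\|_2 .$$

**Remarks.** (1) The monotonicity in (2) follows by appending zero columns. Taking $p=1$ gives $\varphi_k(A)\le1$.

(2) Stacking the columns of $R$ gives $\psi_{k,s}(A)=\psi_{k,1}(I_s\otimes A)$.

(3) If $\varphi_k(A)>0$, then $n\ge k+1$ by the Cayley–Hamilton theorem.

For $s=1$, the following properties are known; see [6,7,15].

**Proposition 1.**

1. *The maximum in Definition 1 is attained, and $\psi_{k,s}$ is continuous on the set of nonsingular matrices.*
2. *Let $R=[x_1,\dots,x_s]$ and $W=[y_1,\dots,y_s]$ satisfy $\langle W,q(A)R\rangle_F=c\,q(0)$ for all $q\in\mathscr P_k$. Then*
$$|c|\le\psi_{k,s}(A)\sum_{j=1}^s\|x_j\|_2\|y_j\|_2\le\psi_{k,s}(A)\|R\|_F\|W\|_F. \tag{3}$$
3. *If $A$ is real, then $\varphi_k(A)$ is the same over both fields, and $\psi^{\mathbb C}_{k,s}(A)\le\psi^{\mathbb R}_{k,2s}(A)$.*

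**Proof.** 1. The function $g(A,R)=\min_p\|p(A)R\|_F$ is nonnegative and upper semicontinuous, so it is continuous at its zeros. If $g(A,R)>0$, then $AR,\dots,A^kR$ are linearly independent. Indeed, a linear relation divided by its lowest power of $A$ would give $p(A)R=0$ for some $p\in\mathscr P_k^1$. The distance from $R$ to their span is therefore continuous at $(A,R)$. Both assertions follow from the compactness of the unit sphere.

2. Replace by zero every pair $(x_j,y_j)$ with a zero member. Rescale the other pairs as $(tx_j,y_j/t)$, $t>0$, so that $\|x_j\|_2=\|y_j\|_2$. Now take for $q$ the optimal polynomial for $R$ and apply the Cauchy–Schwarz inequality.

3. Taking the real parts of the coefficients of $p$ does not increase $\|p(A)\|_2$. For real $p$, we have $\|p(A)R\|_F=\|p(A)[\mathrm{Re}\,R,\mathrm{Im}\,R]\|_F$. □

### 2.2. Special matrices in linear and affine subspaces

We shall use the following result on real matrices.

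**Lemma 1** (Barvinok [2]). *Let $s\ge1$ and $m\ge s+2$. Suppose that the real symmetric positive semidefinite $m\times m$ matrices satisfying a system of at most $d_s$ affine equations form a nonempty bounded set. Then this set contains a matrix of rank at most $s$.*

A real space of $r\times r$ matrices of dimension greater than $r(r-1)/2$ contains a nonzero symmetric matrix, by counting dimensions. We need a complex counterpart.

**Theorem 1.** *Every complex linear subspace $\mathscr W\subset\mathbb C^{r\times r}$ with $\dim\mathscr W>r(r-1)/2$ contains a nonzero normal matrix.*

**Proof.** We may assume $r\ge2$. Put $m=r(r-1)/2$. Let $\mathscr M$ be the set of unordered $r$-tuples of mutually orthogonal complex lines in $\mathbb C^r$. It is the quotient of the unitary group by the subgroup of unitary monomial matrices, and hence a closed manifold of real dimension $2m$. For $\mu\in\mathscr M$, let $\mathscr D_\mu$ be the $r$-dimensional space of matrices leaving each line of $\mu$ invariant. All these matrices are normal.

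Over $\mathbb{CP}^m\times\mathscr M$, consider the vector bundle whose fibre at $(\ell,\mu)$ is $\mathrm{Hom}(\ell,\mathscr D_\mu^\perp)$. Its real rank is $2(r^2-r)=4m$, which is also the dimension of the base. A linear map $\Phi:\mathbb C^{m+1}\to\mathbb C^{r\times r}$ defines a section $\sigma_\Phi$: restrict $\Phi$ to $\ell$ and project orthogonally onto $\mathscr D_\mu^\perp$. This section vanishes at $(\ell,\mu)$ exactly when $\Phi(\ell)\subset\mathscr D_\mu$.

The intersection number modulo 2 with the zero section is a homotopy invariant [13, Chapter 5]. Thus, if one section has exactly one zero and that zero is nondegenerate, then every section has a zero. We exhibit such a section.

Identify $\mathbb C^{m+1}$ with the pairs $(t,N)$, where $t\in\mathbb C$ and $N$ is strictly upper triangular. Set

$$\Phi_0(t,N)=tD+N,\qquad D=\mathrm{diag}(1,2,\dots,r).$$

A triangular normal matrix is diagonal, and $D$ has distinct eigenvalues. So the only zero of $\sigma_{\Phi_0}$ is given by $\ell=\mathbb C(1,0)$ and the tuple $\mu_0$ of coordinate axes.

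Near this zero use the coordinates $\ell=\mathbb C(1,N)$ and $\mu=e^K\mu_0$, where $K$ is skew-Hermitian with zero diagonal. The section is represented by the off-diagonal part of $e^{-K}(D+N)e^K$. Its derivative at the origin is

$$(N,K)\longmapsto N+DK-KD.$$

If this matrix vanishes, its entries below the diagonal give $(i-j)K_{ij}=0$ for $i>j$. Hence $K=0$, and then $N=0$. The zero is therefore nondegenerate.

Finally, choose an injective $\Phi$ with range in $\mathscr W$. A zero of $\sigma_\Phi$ provides the required matrix. □

The strictly upper triangular matrices show that the dimension cannot be lowered. Since a nonzero normal matrix is not nilpotent, Theorem 1 implies Gerstenhaber's bound [9] for spaces of nilpotent matrices over $\mathbb C$. We know of no earlier statement of Theorem 1.

## 3. The global GMRES method and the ideal bound

The next lemma combines the usual optimality conditions for ideal GMRES [6,8,10] with the rank reduction argument of Barvinok [1] and Pataki [17].

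**Lemma 2.** *Let $\varphi=\varphi_k(A)>0$ be attained by $p_*$, and put $P=p_*(A)/\varphi$. There are $U,V\in\mathbb F^{n\times r}$ with orthonormal columns, and a Hermitian positive definite $Z\in\mathbb F^{r\times r}$ of trace $1$, such that $PV=U$, $P^HU=V$ and*

$$\mathrm{trace}\big(ZU^Hq(A)V\big)=\varphi\,q(0),\qquad q\in\mathscr P_k. \tag{4}$$

*Moreover, $r(r+1)/2\le k+1$ if $\mathbb F=\mathbb R$, and $r^2\le2k+1$ if $\mathbb F=\mathbb C$. For every $s\ge r$ we have $\psi_{k,s}(A)=\varphi$.*

**Proof.** Let $\rho$ range over the Hermitian positive semidefinite matrices of trace 1. The function $F(p,\rho)=\mathrm{trace}(p(A)\rho\,p(A)^H)$ is convex in $p$ and linear in $\rho$. By the minimax theorem, some $\rho$ satisfies

$$\varphi^2=\min_{p\in\mathscr P_k^1}F(p,\rho)\le F(p_*,\rho)\le\varphi^2 .$$

Hence $P^HP$ is the identity on the range of $\rho$. Write $\rho=VZV^H$ with $V^HV=I_r$ and $Z$ positive definite, and set $U=PV$. Since $p_*$ minimizes $F(\cdot,\rho)$, we have $\mathrm{trace}(ZU^HA^jV)=0$ for $1\le j\le k$. This proves (4) when $q(0)=0$. It also holds for $q=p_*$, and so for all $q$.

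Among all triples $(U,V,Z)$ with these properties, take one with $r$ minimal. If the bound on $r$ failed, a dimension count would give a nonzero Hermitian $E\in\mathbb F^{r\times r}$ with

$$\mathrm{trace}\,E=0,\qquad \mathrm{trace}(EU^HA^jV)=0\quad(1\le j\le k).$$

For a suitable real $t$, the matrix $Z+tE$ is positive semidefinite and singular. Restricting to its range lowers $r$, a contradiction.

The last assertion follows from (3) with $R=VZ^{1/2}$ and $W=UZ^{1/2}$. □

**Theorem 2.** *Assume that*

$$k\le d_s-2\ \text{ if }\mathbb F=\mathbb R,\qquad 2k<s(s+2)\ \text{ if }\mathbb F=\mathbb C. \tag{5}$$

*Then $\psi_{k,s}(A)=\varphi_k(A)$ for every nonsingular $A$.*

**Proof.** We may assume $\varphi_k(A)>0$. Condition (5) forces $r\le s$ in Lemma 2. □

This argument makes no use of the fact that $A,\dots,A^k$ are powers of one matrix. Even so, its range cannot be enlarged.

**Theorem 3.** *If (5) fails, there is a nonsingular diagonalizable matrix $A$ over $\mathbb F$, of order $(k+1)(s+1)$, with $\psi_{k,s}(A)<\varphi_k(A)=1/2$.*

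**Proof.** Put $r=s+1$. Choose traceless matrices $M_1,\dots,M_k\in\mathbb F^{r\times r}$ with two properties:

- $M_k$ is diagonal and $\|M_k\|_2<1/2$;
- a Hermitian $Z\in\mathbb F^{r\times r}$ with $\mathrm{trace}(ZM_j)=0$ for all $j$ is a multiple of $I$.

In the real case $k\ge r(r+1)/2-1$, so we can take a spanning list of the traceless symmetric matrices. In the complex case $2k\ge r^2-1$. Take a spanning list $H_1,\dots,H_{2k}$ of the traceless Hermitian matrices whose last two members are small and diagonal, and put $M_j=H_{2j-1}+\mathrm iH_{2j}$. When $r=2$ we have $2k\ge4$, so one of those two members may be zero.

Let $G=M_0=\frac12I+M_k$. This matrix is diagonal and nonsingular, and $\|G\|_2<1$. Set $p_*(z)=\prod_{j=1}^k(1-z/j)$. Choose a nonsingular diagonal $A_1$ over $\mathbb F$ with $p_*(A_1)=\frac12G^H$. In the real case its entries can be found in $(0,1)$. Put

$$A_2=\mathrm{diag}(1,\dots,k)\otimes I_r,\qquad J=(1,\dots,1)^T\otimes I_r .$$

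Solving a Vandermonde system, we find $Y\in\mathbb F^{r\times kr}$ such that

$$A_1^jG^{-H}+YA_2^jJ=M_j,\qquad 0\le j\le k-1. \tag{6}$$

Define

$$E=\begin{pmatrix}I&G^{-H}\\0&J\end{pmatrix},\qquad F=\begin{pmatrix}I&Y\\G^H&0\end{pmatrix},\qquad \Gamma=FE=\begin{pmatrix}I&G\\G^H&I\end{pmatrix}.$$

The matrix $\Gamma$ is positive definite. Form $S$ by placing the rows of $\Gamma^{-1/2}F$ above a basis of the left null space of $E$. Then $S$ is square and nonsingular, and $SE=\binom{\Gamma^{1/2}}{0}$, so $(SE)^HS=F$. Set

$$A=S\,\mathrm{diag}(A_1,A_2)\,S^{-1},\qquad [U,V]=SE .$$

Since $[U,V]^H[U,V]=\Gamma$, each of $U$ and $V$ has $r$ orthonormal columns. The matrix $p_*(\mathrm{diag}(A_1,A_2))$ is one half of the product of the first block column of $E$ and the second block row of $F$. Together with (6), this gives

$$p_*(A)=\tfrac12UV^H,\qquad U^HA^jV=M_j\quad(0\le j<k),\qquad U^H(I-p_*(A))V=M_k .$$

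The polynomials $z,\dots,z^{k-1},1-p_*$ form a basis of $\{q\in\mathscr P_k:q(0)=0\}$. Hence $\mathrm{trace}(U^Hp(A)V)=r/2$ for all $p\in\mathscr P_k^1$, and $\varphi_k(A)=1/2$.

Suppose that $\psi_{k,s}(A)=1/2$ is attained at $R$. Then $p_*$ is optimal for $R$ and $\|p_*(A)R\|_F=1/2$. It follows that $R=VK$ for a nonzero $r\times s$ matrix $K$. The residual $\frac12UK$ is orthogonal to $q(A)VK$ for every $q\in\mathscr P_k$ with $q(0)=0$. Thus $\mathrm{trace}(KK^HM_j)=0$ for $1\le j\le k$, and $KK^H$ is a nonzero multiple of $I_r$. This is impossible because $s<r$. □

In particular, worst-case and ideal GMRES can differ at step 2 for a real matrix of order 6.

## 4. Convergence analysis beyond the range of equality

### 4.1. General matrices: the range of a bounded ratio

If $k\le d_s-1$, Lemma 2 gives $r\le s+1$ over both fields. In the next two proofs we may therefore assume that $\varphi=\varphi_k(A)>0$ and $r=s+1$. We keep the notation of that lemma.

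**Theorem 4.** *Let $\mathbb F=\mathbb R$. There is an absolute constant $C_0$ such that*

$$\varphi_k(A)\le C_0\,\psi_{k,s}(A)$$

*for every nonsingular $A$, every $s\ge1$ and $k=d_s-1$. For $s\ge3$, the inequality holds with the constant $3$.*

**Proof.** Given unit vectors $u,v$, put $\tilde U=[U,u]$ and $\tilde V=[V,v]$. Let $\mathscr Z$ be the set of symmetric positive semidefinite matrices $\tilde Z$ of order $s+2$ such that

$$\mathrm{trace}\big(\tilde Z\tilde U^Tq(A)\tilde V\big)=\varphi\,q(0),\qquad q\in\mathscr P_k. \tag{7}$$

These are $k+1=d_s$ equations, and $\mathrm{diag}(Z,0)\in\mathscr Z$. If $\mathscr Z$ is bounded, Lemma 1 provides $KK^T\in\mathscr Z$ with $K$ having $s$ columns. Applying (3) to $\tilde VK$ and $\tilde UK$, we obtain

$$\varphi\le\psi_{k,s}(A)\,\|\tilde U\|_2\|\tilde V\|_2\,\sup_{\tilde Z\in\mathscr Z}\mathrm{trace}\,\tilde Z. \tag{8}$$

Assume first that $n>2r$. Choose $v$ orthogonal to the columns of $U$ and $V$, and choose $u=\pm v$ so that $\theta=u^TPv\ge0$. Then

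$$\tilde U^TP\tilde V=\mathrm{diag}(I_r,\theta),\qquad \tilde U^T\tilde V=\mathrm{diag}(U^TV,\pm1).$$

Let $Z_1$ and $z$ be the diagonal blocks of $\tilde Z\in\mathscr Z$. Taking $q=p_*$ and $q=1$ in (7) gives

$$\mathrm{trace}\,Z_1+\theta z=1,\qquad \mathrm{trace}(Z_1U^TV)\pm z=\varphi .$$

Hence $\mathrm{trace}\,Z_1\le1$ and $z\le1+\varphi\le2$. Both $\tilde U$ and $\tilde V$ have orthonormal columns, so (8) gives $\varphi\le3\psi_{k,s}(A)$.

Since $n\ge k+1=r(r+1)/2$, the only remaining cases have $r\le3$ and $r<n\le2r$. For each such pair $(r,n)$, consider the compact set of triples $(P,U,V)$ with $\|P\|_2\le1$, $U^TU=V^TV=I_r$ and $PV=U$.

Fix one triple, and choose $t\in(0,1)$ such that $Q=P+tI$ is nonsingular. The matrix $U^TQV=I+tU^TV$ has positive definite symmetric part. Take a unit vector $v$ with $U^TQv=0$. It is not in the range of $V$, so $Qv$ is not in the range of $QV$. There is therefore a unit vector $u$ with $u^TQV=0$ and $u^TQv>0$. For these vectors, $\tilde U^TQ\tilde V$ has positive definite symmetric part.

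The same $t,u,v$ work in a neighbourhood of the triple. By compactness there is an absolute $c>0$ such that, for every triple, some choice of $t,u,v$ makes this symmetric part at least $cI$. Taking $q=p_*/\varphi+t$ in (7) gives $c\,\mathrm{trace}\,\tilde Z\le1+t\varphi\le2$. Since $\|\tilde U\|_2\|\tilde V\|_2\le2$, inequality (8) yields $\varphi\le(4/c)\psi_{k,s}(A)$. □

Over $\mathbb C$, about $s/2$ steps separate the end of the range (5) from $d_s$. Theorem 1 controls these steps.

**Theorem 5.** *Let $\mathbb F=\mathbb C$ and let $A$ be nonsingular of order $n$.*

1. *If $k\le d_s-2$, then $\varphi_k(A)\le\sqrt2\,\psi_{k,s}(A)$.*
2. *If $k=d_s-1$ and $n>2(s+1)(k+1)$, then $\varphi_k(A)\le3\,\psi_{k,s}(A)$.*

**Proof.** Put $R=VZ^{1/2}$ and $W=UZ^{1/2}$. For $N\in\mathbb C^{r\times r}$, define a functional on $\mathscr P_k$ by

$$\Lambda_N(q)=\mathrm{trace}(NW^Hq(A)R).$$

Suppose that $N$ is normal and nonzero. After scaling,

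$$N=\sum_{j=1}^r\nu_jg_jg_j^H,\qquad |\nu_j|\le1,\qquad \nu_r=1,$$

with orthonormal vectors $g_j$. Let $x_j=Rg_j$, $y_j=Wg_j$ and $\gamma_j=g_j^HZg_j$. Then $\|x_j\|_2^2=\|y_j\|_2^2=\gamma_j$ and $\sum_j\gamma_j=1$. Subtracting $\Lambda_N$ from (4) removes the $r$th term:

$$\sum_{j=1}^s(1-\nu_j)\,y_j^Hq(A)x_j=\varphi\,q(0)-\Lambda_N(q). \tag{9}$$

1. The space $\{N:\Lambda_N=0\}$ has dimension at least $r^2-k-1>r(r-1)/2$. By Theorem 1, we can choose the normal matrix $N$ in it. Since $W^Hp_*(A)R=\varphi Z$, the equation $\Lambda_N(p_*)=0$ says that $\sum_j\gamma_j\nu_j=0$. Hence

$$\Big(\sum_j\gamma_j|1-\nu_j|\Big)^2\le\sum_j\gamma_j|1-\nu_j|^2=1+\sum_j\gamma_j|\nu_j|^2\le2 .$$

The assertion follows from (3) and (9).

2. Choose a unit vector $v$ orthogonal to all columns of $A^jR$ and $(A^H)^jW$ for $0\le j\le k$. Let $\ell(q)=v^Hq(A)v$. The condition $\Lambda_N\in\mathbb C\ell$ consists of $k$ linear equations, and $r^2-k>r(r-1)/2$. So we can choose the normal matrix $N$ with $\Lambda_N=t\ell$. Taking $q=1$ gives $|t|=|\sum_j\nu_jy_j^Hx_j|\le1$.

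Write $1-\nu_1=a^2$ and $t=b^2$, and put $x=ax_1+bv$ and $y=\bar ay_1+\bar bv$. By the choice of $v$,

$$y^Hq(A)x=(1-\nu_1)y_1^Hq(A)x_1+t\ell(q),\qquad \|x\|_2\|y\|_2=\gamma_1|1-\nu_1|+|t| .$$

Replacing the first term of (9) by $y^Hq(A)x$ turns the right-hand side into $\varphi\,q(0)$. Now (3) applies, and $\sum_j\gamma_j|1-\nu_j|+|t|\le3$. □

### 4.2. General matrices: prescribed worst-case residuals

We first produce the desired behaviour in a linear family of matrices, and then realize that family by polynomials in a single matrix. Triangular matrices of given trace are a standard source of examples in the theory of reflexive operator spaces. The large parameter $\tau$ and the function $h$ below have their counterparts in Toh's example [20].

Fix $r\ge2$, $\delta>0$ and $0=\omega_0\le\omega_1\le\dots\le\omega_r$. Put $c_j=(\omega_j^2-\omega_{j-1}^2)^{1/2}$ and $\Delta=\mathrm{diag}(1,\delta,\dots,\delta)$. Let $P_j$ be the projector onto the first $j$ coordinates of $\mathbb F^r$. For a lower triangular $S\in\mathbb F^{r\times r}$, define

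$$L_j(S)=P_j\Delta^{-1}S+\Big(\sum_{i>j}S_{ii}\Big)e_1e_1^T,\qquad L(S)=\begin{pmatrix}c_1L_1(S)\\ \vdots\\ c_rL_r(S)\end{pmatrix}\in\mathbb F^{r^2\times r}.$$

**Lemma 3.** *Let $1\le s\le r$ and $\omega_s'=\omega_s/(1+(s-1)\delta)$.*

1. *For each $G\in\mathbb F^{r\times s}$, there is a lower triangular $S$ of trace $1$ with $\|L(S)G\|_F\le\omega_s\|G\|_F$.*
2. *If $\omega_s>0$, there are real matrices $G,H$, each with $s$ columns and of Frobenius norm $1$, such that $\langle H,L(S)G\rangle_F=\omega_s'\,\mathrm{trace}\,S$ for all lower triangular $S$.*

**Proof.** 1. If $s=r$, take $S=e_1e_1^T$, for which every $L_j(S)$ equals $e_1e_1^T$. If $s<r$, the first $s+1$ rows of $G$ are linearly dependent. Hence $x^TG=0$ for a vector $x$ whose last nonzero entry is $x_i=1$, with $i\le s+1$. Take $S=e_ix^T$. Then $L_j(S)G$ equals $e_1e_1^TG$ for $j<i$ and vanishes for $j\ge i$. Therefore $\|L(S)G\|_F\le\omega_{i-1}\|G\|_F$.

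2. Let $G$ consist of the first $s$ columns of $\Delta^{1/2}$, so that $GG^T=P_s\Delta$. For $j\le s$,

$$\langle G,L_j(S)G\rangle_F=\mathrm{trace}(P_jS)+\sum_{i>j}S_{ii}=\mathrm{trace}\,S .$$

Let the $j$th block of $H$ be $c_jG/\omega_s$ for $j\le s$, and zero otherwise. Then $\langle H,L(S)G\rangle_F=\omega_s\,\mathrm{trace}\,S$ and $\|H\|_F^2=\|G\|_F^2=1+(s-1)\delta$. It remains to normalize $G$ and $H$. □

Let $h(t)=4t/(4+t^2)$ for $0\le t\le2$, and $h(t)=1$ for $t\ge2$. Thus $h$ is an increasing bijection of $[0,2]$ onto $[0,1]$, and $h(2\tan\theta)=\sin2\theta$ for $0\le\theta\le\pi/4$.

**Lemma 4.** *Let $k\ge r(r+1)/2$. For $\tau\ge1$, there is a real unit lower triangular matrix $A=A(\omega,\delta,\tau)$ of order $r(k+r)$, depending continuously on $\omega$, such that*

$$h(\omega_s')\le\psi_{k,s}(A)\le h(\omega_s)+o(1),\qquad 1\le s\le r. \tag{10}$$

*Here $o(1)$ refers to $\tau\to\infty$ with $k,r,\delta$ fixed, and is uniform for bounded $\omega$.*

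**Proof.** Let $S_0=e_1e_1^T$ and $S_k=0$. Let $S_1,\dots,S_{k-1}$ be real matrices spanning the traceless lower triangular matrices. This is where the assumption on $k$ is used. Put $M_j=L(S_0+\tau^2S_j)$ for $1\le j\le k$. On $(\mathbb F^r)^k\times\mathbb F^{r^2}$, define $A=I-N$ by

$$N(x_1,\dots,x_k,y)=\Big(0,\ \tau x_1,\ x_2,\dots,x_{k-1},\ M_1x_1+\tau^{-1}\sum_{j=2}^kM_jx_j\Big).$$

Call the block that maps $x_1$ to $y$ the corner. For $1\le j\le k$, the corner of $N^j$ is $M_j$ and its other blocks are $O(\tau)$. All blocks of $N^k$ other than the corner vanish.

Write $q(z)=\sum_{j=0}^ka_j(1-z)^j$. Then $q(A)=\sum_ja_jN^j$. Its diagonal blocks are $a_0I$, and its corner is $L(S)$ with

$$S=(q(0)-a_0)S_0+\tau^2\sum_{j=1}^{k-1}a_jS_j,\qquad \mathrm{trace}\,S=q(0)-a_0. \tag{11}$$

*Lower bound.* We may assume $\omega_s>0$. Take $G,H$ from Lemma 3. For unit vectors $\xi,\eta\in\mathbb R^2$, let

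$$R=(\xi_1G,0,\dots,0,\xi_2H),\qquad W=(\eta_1G,0,\dots,0,\eta_2H).$$

By (11),

$$\langle W,q(A)R\rangle_F=a_0\,\eta^T\xi+(q(0)-a_0)\,\omega_s'\eta_2\xi_1 .$$

If $\omega_s'=2\tan\theta\le2$, choose $\xi=(\cos\theta,\sin\theta)$ and $\eta=(\sin\theta,\cos\theta)$. If $\omega_s'>2$, choose $\eta=\xi$ with $\omega_s'\xi_1\xi_2=1$. In both cases the right-hand side equals $h(\omega_s')q(0)$, and (3) gives the lower bound.

*Upper bound.* We may assume $\omega_s=2\tan\theta\le2$. Fix $\varepsilon>0$. Let $\|R\|_F=1$, and denote the first and last blocks of $R$ by $G$ and $Y$. By Lemma 3, some $S=S_0+\sum_{j=1}^{k-1}b_jS_j$ satisfies

$$\|L(S)G\|_F<\omega_s\|G\|_F+\varepsilon .$$

This condition is open in $(\omega,G)$. By compactness, finitely many vectors $(b_j)$ serve for all $\|G\|_F\le1$ and all $\omega$ in a given bounded set.

Define $p\in\mathscr P_k^1$ by

$$a_0=2\sin^2\theta,\qquad a_j=(1-a_0)b_j\tau^{-2}\quad(1\le j<k),\qquad a_k=1-\sum_{j<k}a_j .$$

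Up to a uniform error $O(\tau^{-1})$, the matrix $p(A)$ is $a_0I$ plus the corner $(1-a_0)L(S)$. Put $b=(1-a_0)\omega_s\ge0$. Since $a_0=\sin2\theta\tan\theta$ and $b/2=\cos2\theta\tan\theta$,

$$\left\|\begin{pmatrix}a_0&0\\b&a_0\end{pmatrix}\right\|_2=\frac b2+\sqrt{a_0^2+\frac{b^2}4}=\sin2\theta=h(\omega_s).$$

Apply this to the vector $(\|G\|_F,\|Y\|_F)^T$. The intermediate blocks of $R$ are multiplied by $a_0\le h(\omega_s)$. We obtain $\|p(A)R\|_F\le h(\omega_s)+\varepsilon+O(\tau^{-1})$, which proves (10). □

**Theorem 6.** *Let $s\ge1$, $k\ge d_s$ and $0<\varepsilon<1$.*

1. *There is a real unit lower triangular matrix $A$ with*
$$\psi_{k,s}(A)<\varepsilon,\qquad \psi_{k,s+1}(A)=\varphi_k(A)=1 .$$
2. *For any $0<f_1<\dots<f_{s+1}<1$, there is a real matrix $A$, with distinct eigenvalues in $(1-\varepsilon,1+\varepsilon)$, such that*
$$\psi_{k,j}(A)=f_j,\qquad 1\le j\le s+1 .$$

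*In both cases $A$ has order $(s+1)(k+s+1)$.*

**Proof.** Put $r=s+1$. For the first assertion, apply Lemma 4 with $\delta=1$, $\omega_1=\dots=\omega_s=0$, $\omega_r=2r$ and $\tau$ large.

For the second, choose $\eta>0$ so small that the cube $Q=f+[-\eta,\eta]^r$ consists of strictly increasing sequences in $(0,1)$. For $g\in Q$, define $\omega_j(g)\in(0,2)$ by $h(\omega_j(g))=g_j$. By (10), we can choose first $\delta$ small and then $\tau$ large so that

$$|\psi_{k,j}(A(\omega(g),\delta,\tau))-g_j|<\eta/2,\qquad g\in Q,\quad 1\le j\le r.$$

Add to all these matrices one fixed real diagonal matrix with distinct entries, and call the result $A(g)$. Take the entries so small that the eigenvalues lie in $(1-\varepsilon,1+\varepsilon)$ and the above errors stay below $\eta$. This is possible by Proposition 1 and the compactness of $Q$.

Let $\Psi(g)=(\psi_{k,j}(A(g)))_{j\le r}$. The continuous map $g\mapsto f+g-\Psi(g)$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi(g)=f$. □

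The second assertion is an analogue, in the variable $s$, of the theorem of Greenbaum, Pták and Strakoš [11] on prescribed convergence curves. Let $k\ge3$, and let $r$ be the largest integer with $r(r+1)/2\le k$. Unless $k=d_r-1$, Theorems 2 and 6 determine the closure of the set of sequences $(\psi_{k,s}(A))_{s\ge1}$ in the real case. It consists of all nondecreasing sequences in $[0,1]$ that are constant from the index $r$ on.

### 4.3. Diagonalizable matrices

Theorem 6 shows that diagonalizability alone does not bound the ratio. A bound on the condition number of the eigenvectors does, uniformly in $k$ and $n$.

We compress the matrices of Lemma 2 by a Gaussian matrix, as is usual in approximate rank reduction; see, e.g., [19]. The compression destroys the identity (4). We restore it exactly by a correction in the eigenvector basis.

**Theorem 7.** *Let $A=TDT^{-1}$ be nonsingular, with $D=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and let $k\ge1$. If $\mathbb F=\mathbb C$ and $s\ge2$, then*

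$$\varphi_k(A)\le\Big(1+\frac{\kappa_2(T)}{\sqrt{s-1}}\Big)\psi_{k,s}(A). \tag{12}$$

*Over either field, if $s\ge4$, then*

$$\varphi_k(A)\le\Big(1+\sqrt{5/s}\;\kappa_2(T)\Big)\psi_{k,s}(A). \tag{13}$$

**Proof.** Let $\mathbb F=\mathbb C$ and $\varphi=\varphi_k(A)>0$. Take $R=VZ^{1/2}$ and $W=UZ^{1/2}$ from Lemma 2; both have Frobenius norm 1. Denote the rows of $T^{-1}R$ by $\beta_i$ and those of $T^HW$ by $\eta_i$. Then (4) becomes

$$\sum_{i=1}^nq(\lambda_i)\,\beta_i\eta_i^H=\varphi\,q(0),\qquad q\in\mathscr P_k. \tag{14}$$

Let $\Omega$ be an $r\times s$ matrix of independent centered circular complex Gaussian entries of variance $1/s$. Put

$$b_i=\beta_i\Omega,\qquad c_i=\eta_i\Omega,\qquad \zeta_i=\beta_i\eta_i^H-b_ic_i^H .$$

Let $E$ have the rows $E_i=\bar\zeta_i\,b_i/\|b_i\|_2^2$, with $E_i=0$ if $\beta_i=0$. Almost surely $b_i(c_i+E_i)^H=\beta_i\eta_i^H$ for all $i$. By (14), the matrices

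$$R'=R\Omega,\qquad W'=W\Omega+T^{-H}E$$

satisfy $\langle W',q(A)R'\rangle_F=\varphi\,q(0)$ on $\mathscr P_k$. Hence

$$\varphi\le\psi_{k,s}(A)\|R'\|_F\|W'\|_F. \tag{15}$$

We now estimate $\|E_i\|_2=|\zeta_i|/\|b_i\|_2$. This quantity is unchanged by scaling $\beta_i$, so assume $\|\beta_i\|_2=1$. Write $\eta_i=\alpha\beta_i+\eta'$ with $\eta'\beta_i^H=0$, and let $t=\|b_i\|_2^2$. Then

$$\zeta_i=\bar\alpha(1-t)-b_i(\eta'\Omega)^H,$$

and $\eta'\Omega$ is centered and independent of $b_i$. The variable $st$ has the gamma distribution of shape $s$ and scale 1, so $\mathbb E\,t=1$ and $\mathbb E\,t^{-1}=s/(s-1)$. Therefore

$$\mathbb E\|E_i\|_2^2=|\alpha|^2\,\mathbb E\frac{(1-t)^2}{t}+\frac{\|\eta'\|_2^2}{s}=\frac{|\alpha|^2}{s-1}+\frac{\|\eta'\|_2^2}{s}\le\frac{\|\eta_i\|_2^2}{s-1}.$$

Summing over $i$ gives $\mathbb E\|T^{-H}E\|_F^2\le\kappa_2(T)^2/(s-1)$. Also $\mathbb E\|R\Omega\|_F^2=\mathbb E\|W\Omega\|_F^2=1$. Taking expectations in (15), and using the Cauchy–Schwarz and Minkowski inequalities, we obtain (12).

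For $s\ge4$ we have $s-1\ge\lfloor s/2\rfloor-1\ge s/5$. Thus (13) follows from (12) and, in the real case, part 3 of Proposition 1. □

To show that the order $\kappa_2(T)/\sqrt s$ is optimal, we need a discretized Khintchine inequality. Its proof is a standard empirical process argument.

**Lemma 5.** *Let $r\ge1$ and $M=144r^2$. There are $y_i,z_i\in\{-1,1\}^r$, $1\le i\le M$, such that*

$$\frac1M\sum_{i=1}^M|z_i^TKy_i|\ge\frac16\|K\|_F\qquad\text{for all }K\in\mathbb R^{r\times r}.$$

**Proof.** Choose all the signs independently and uniformly. For $\|K\|_F=1$, put $\xi_i=z_i^TKy_i$. Then $\mathbb E\,\xi_i^2=1$ and $\mathbb E\,\xi_i^4\le3\,\mathbb E\|Ky_i\|_2^4\le9$. Hölder's inequality gives $\mathbb E|\xi_i|\ge1/3$.

Let $\sigma_i$ be further independent signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz function $|\cdot|$ (see [4, Chapter 11]), gives

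$$\mathbb E\sup_{\|K\|_F=1}\frac1M\sum_i\big(\mathbb E|\xi_i|-|\xi_i|\big)\le\frac2M\,\mathbb E\sup_{\|K\|_F=1}\sum_i\sigma_i|\xi_i|\le\frac2M\,\mathbb E\sup_{\|K\|_F=1}\sum_i\sigma_i\xi_i .$$

The last supremum is $\|\sum_i\sigma_iz_iy_i^T\|_F$, whose mean is at most $r\sqrt M$. The right-hand side is thus at most $2r/\sqrt M=1/6$, and some choice of signs has the required property. □

**Theorem 8.** *Let $s\ge1$, $\kappa\ge1$ and $k\ge7200s^2$. There is a real nonsingular matrix $A$, having an eigenvector matrix $T$ with $\kappa_2(T)\le\kappa$, such that over either field*

$$\varphi_k(A)>\frac{\kappa}{36\sqrt s}\,\psi_{k,s}(A).$$

**Proof.** Let $r=4s+1$ and $M=144r^2$, so that $k\ge2M$. With $y_i,z_i$ from Lemma 5, let $E,F\in\mathbb R^{M\times r}$ have the rows $y_i^T/\sqrt M$ and $z_i^T/\sqrt M$, respectively. Let $P_E,P_F$ be the orthogonal projectors onto their ranges. Put $w_i=z_i^Ty_i/M$. Since $r$ is odd, $w_i\ne0$. Writing $D_f=\mathrm{diag}(f)$, we have

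$$\mathrm{trace}(F^TD_fE)=\sum_iw_if_i,\qquad \|E\|_F\|F\|_F=r. \tag{16}$$

*Step 1: a bounded multiplier.* We claim that for every $Y\in\mathbb C^{M\times s}$ there is $f\in\mathbb R^M$ with

$$\sum_iw_if_i=1,\qquad P_FD_fP_EY=0,\qquad \|f\|_\infty\le\frac6{\sqrt{2s+1}}. \tag{17}$$

Write $P_E[\mathrm{Re}\,Y,\mathrm{Im}\,Y]=EG$ with $G\in\mathbb R^{r\times2s}$. Consider the subspace of $\mathbb R^M$ formed by the vectors $(z_i^TKG^Ty_i/M)_i$, where $K\in\mathbb R^{r\times2s}$. By Lemma 5, its $\ell_1$ distance from $w$ is at least

$$\tfrac16\min_K\|I-KG^T\|_F\ge\tfrac16\sqrt{r-2s}=\tfrac16\sqrt{2s+1}.$$

By duality, some $f$ orthogonal to this subspace satisfies the first and third conditions of (17). Orthogonality means $F^TD_fEG=0$, which gives the second.

*Step 2: the matrix.* Let $m=k+1-M>M$, and choose distinct nonzero real numbers $\mu_1,\dots,\mu_m$. Hermite interpolation, with the first $M$ nodes double, gives

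$$q(0)=\sum_{i=1}^m\alpha_iq(\mu_i)+\sum_{i=1}^M\beta_iq'(\mu_i),\qquad q\in\mathscr P_k. \tag{18}$$

Each $\beta_i$ is nonzero, because the corresponding fundamental polynomial has all its $k$ zeros at the nodes. Set

$$\theta_i=\beta_i/w_i,\quad \Theta=\mathrm{diag}(\theta_i),\quad D=\mathrm{diag}(\mu_1,\dots,\mu_M),\quad D'=\mathrm{diag}(\mu_{M+1},\dots,\mu_m).$$

Choose an integer $L>k$ with $2^{L-3}\ge\kappa$. Let $C$ be the cyclic shift $e_l\mapsto e_{l+1}$ of order $L$, with indices $0,\dots,L-1$. Define $S=\mathrm{diag}(S_0,\dots,S_{L-1})$ by

$$S_0=P_E+\kappa(I-P_E),\qquad S_1=I+(\kappa-1)P_F,\qquad S_l=\min(2^{l-2},\kappa)I\quad(l\ge2).$$

For small $\varepsilon>0$, let

$$A=\mathrm{diag}\big(S(I\otimes D+\varepsilon\,C\otimes\Theta)S^{-1},\ D'\big).$$

This matrix is real and nonsingular. The matrix $I\otimes D+\varepsilon C\otimes\Theta$ is normal, and the singular values of $S$ lie in $[1,\kappa]$. Hence $A$ has an eigenvector matrix of condition number at most $\kappa$. Since $I\otimes D$ and $C\otimes\Theta$ commute,

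$$q(A)=\mathrm{diag}\Big(S\sum_{j=0}^k\frac{\varepsilon^j}{j!}\big(C^j\otimes\Theta^jq^{(j)}(D)\big)S^{-1},\ q(D')\Big),\qquad q\in\mathscr P_k. \tag{19}$$

*Step 3: the ideal value.* Let $p\in\mathscr P_k^1$. Because $L>k$, the block $(2,2)$ of $p(A)$ is $p(D)$. Together with the block $p(D')$, this gives $|p(\mu_i)|\le\|p(A)\|_2$ for all $i$.

The block $(1,0)$ is $\varepsilon S_1\Theta p'(D)S_0^{-1}$. We have $F^TS_1=\kappa F^T$ and $S_0^{-1}E=E$. Hence (16) gives

$$\varepsilon\kappa\Big|\sum_i\beta_ip'(\mu_i)\Big|\le r\|p(A)\|_2 .$$

Inserting these estimates in (18), we get $1\le\|p(A)\|_2\big(\sum_i|\alpha_i|+r/(\varepsilon\kappa)\big)$. Therefore

$$\varphi_k(A)\ge\frac{\varepsilon\kappa}{4s+1}-O(\varepsilon^2). \tag{20}$$

*Step 4: the worst-case value.* Let $R$ have $s$ columns and Frobenius norm 1, and let $Y$ be its block of index 0. Take $f$ from (17). Define the real polynomial $p\in\mathscr P_k$ by

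$$p(\mu_i)=0\quad(i\le m),\qquad \theta_ip'(\mu_i)=f_i\quad(i\le M).$$

By (18), $p(0)=\sum_iw_if_i=1$. The coefficients of $p$ are bounded independently of $R$ and $\varepsilon$, so (19) gives

$$p(A)=\varepsilon\,\mathrm{diag}\big(S(C\otimes D_f)S^{-1},0\big)+O(\varepsilon^2)$$

uniformly in $R$. The only nonzero blocks of $S(C\otimes D_f)S^{-1}$ are $S_{l+1}D_fS_l^{-1}$, with indices modulo $L$. For $l\ne0$ they have norm at most $2\|f\|_\infty$. For $l=0$,

$$S_1D_fS_0^{-1}=(\kappa-1)P_FD_fP_E+(1-\kappa^{-1})P_FD_f(I-P_E)+D_fS_0^{-1}.$$

The first term annihilates $Y$, and each of the other two has norm at most $\|f\|_\infty$. The blocks lie in distinct block rows and columns, so

$$\psi_{k,s}(A)\le\frac{12\,\varepsilon}{\sqrt{2s+1}}+O(\varepsilon^2). \tag{21}$$

Since $3\sqrt{s(2s+1)}>4s+1$, the assertion follows from (20) and (21) for small $\varepsilon$. □

These results combine as follows. Let $\Gamma(k,s,\kappa)$ be the smallest constant such that $\varphi_k(A)\le\Gamma(k,s,\kappa)\,\psi_{k,s}(A)$ for all nonsingular matrices over $\mathbb F$, of any order, having an eigenvector matrix of condition number at most $\kappa$.

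**Theorem 9.** *Let $\kappa\ge1$. If $s\ge4$ and $k\ge7200s^2$, then*

$$\max\Big(1,\frac{\kappa}{36\sqrt s}\Big)\le\Gamma(k,s,\kappa)\le1+\frac{\sqrt5\,\kappa}{\sqrt s}.$$

*For every $k\ge1$, the least integer $s_*\ge1$ with $\Gamma(k,s_*,\kappa)\le2$ satisfies*

$$\min\Big(\frac{\sqrt k}{85},\frac{\kappa^2}{72^2}\Big)\le s_*\le\min\big(\lceil\sqrt{2k}\,\rceil,\lceil5\kappa^2\rceil\big).$$

**Proof.** The first assertion follows from (2), (13) and Theorem 8. The upper bound on $s_*$ follows from Theorem 2 and (13). For the lower bound, either $k<7200s_*^2$, or Theorem 8 applies with $s=s_*$ and gives $\kappa\le72\sqrt{s_*}$. □

## 5. Conclusion

For real matrices and $s$ right-hand sides, the ideal GMRES value describes the worst case of global GMRES up to a matrix-independent constant exactly when $k<(s+1)(s+2)/2$. From that step on, one additional right-hand side can replace an arbitrarily small residual by complete stagnation. For diagonalizable matrices with eigenvector condition number at most $\kappa$, the number of right-hand sides that guarantees sharpness within a factor 2 is of order $\min(\sqrt k,\kappa^2)$.

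Two boundary cases are not settled here. For complex matrices at the single step $k=d_s-1$, we have bounded the ratio only when $n>2(s+1)(k+1)$. Theorem 7 does not cover $s=1$ over $\mathbb C$ or $s\le3$ over $\mathbb R$. The numerical constants in Section 4 are not claimed to be optimal.

## References

[1] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom. 13 (1995) 189–202.

[2] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, Discrete Comput. Geom. 25 (2001) 23–31.

[3] M. Bellalij, K. Jbilou, H. Sadok, New convergence results on the global GMRES method for diagonalizable matrices, J. Comput. Appl. Math. 219 (2008) 350–358.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[5] R. Bouyouli, K. Jbilou, R. Sadaka, H. Sadok, Convergence properties of some block Krylov subspace methods for multiple linear systems, J. Comput. Appl. Math. 196 (2006) 498–511.

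[6] V. Faber, W. Joubert, E. Knill, T. Manteuffel, Minimal residual method stronger than polynomial preconditioning, SIAM J. Matrix Anal. Appl. 17 (1996) 707–729.

[7] V. Faber, J. Liesen, P. Tichý, Characterization of worst-case GMRES, arXiv:1302.5535, 2013.

[8] V. Faber, J. Liesen, P. Tichý, Matrix best approximation in the spectral norm, arXiv:2506.09687, 2025.

[9] M. Gerstenhaber, On nilalgebras and linear varieties of nilpotent matrices, I, Amer. J. Math. 80 (1958) 614–622.

[10] A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348–358.

[11] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465–469.

[12] A. Greenbaum, L.N. Trefethen, GMRES/CR and Arnoldi/Lanczos as matrix approximation problems, SIAM J. Sci. Comput. 15 (1994) 359–368.

[13] M.W. Hirsch, Differential Topology, Springer, New York, 1976.

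[14] K. Jbilou, A. Messaoudi, H. Sadok, Global FOM and GMRES algorithms for matrix equations, Appl. Numer. Math. 31 (1999) 49–63.

[15] W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994) 427–439.

[16] J. Li, Z. Pan, Reflexivity of finite dimensional subspaces of operators, J. Operator Theory 46 (2001) 381–389.

[17] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

[18] Y. Saad, M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

[19] A.M.-C. So, Y. Ye, J. Zhang, A unified theorem on SDP rank reduction, Math. Oper. Res. 33 (2008) 910–920.

[20] K.-C. Toh, GMRES vs. ideal GMRES, SIAM J. Matrix Anal. Appl. 18 (1997) 30–36.
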